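# The Critical Step Size of Bootstrapped Policy Gradient for Difficulty Adaptation with Noisy Grades

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A tutoring agent has to find a question of the right difficulty from a few unreliable grades. The bootstrapped policy gradient (BPG) of Zhang and Goh does so by promoting all questions on one side of the question just asked and demoting those on the other. It is intended for horizons much shorter than the number $A$ of questions, and this calls for a large step size. We ask how large a step size BPG can tolerate under noise. For grades within distance one of the target grade, the answer is $\ln\ln A$, with leading constant one at every fixed noise level. Below this value, BPG converges with probability tending to one. Above it, BPG can discard the right question forever. With the best constant step size, the worst-case number of unsuitable questions is $\Theta(A/\ln\ln A)$. Thus BPG does beat exhaustive search under noise, by exactly a doubly logarithmic factor.

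**KEYWORDS:** Bootstrapped Policy Gradient; Difficulty Adaptation; Multi-armed Bandit; Noisy Binary Search; Step Size

## 1 INTRODUCTION

An online course may hold thousands of questions, while a student answers only a few dozen. A difficulty ranking helps to bridge this gap, because one grade then carries information about many questions. Maple [11] uses such a ranking heuristically. Zhang and Goh [12] turned the idea into a policy gradient method, BPG, and proved that its *expected* update converges to the suitable question. Their algorithm, however, updates after each individual grade, and students slip and guess.

Sampled updates are much better understood for the ordinary softmax policy gradient. Mei et al. [9] proved almost sure convergence for every constant step size $\alpha$ when the mean rewards are distinct. Baudry et al. [1] showed that $\alpha$ must scale inversely with the number of actions to avoid polynomial regret. Lattimore [7, 8] obtained expected regret $O(A\log A\log T/\alpha)$ at horizon $T$, for $\alpha$ small in terms of the gaps and the horizon. More aggressive rules can commit to a wrong action [6, 10]. None of these analyses uses an ordering of the actions, and none gives regret sublinear in $A$. At the other extreme, dedicated noisy binary search needs only $O(\log A)$ queries [2, 4, 5]. To our knowledge, it has not been asked where BPG with noisy grades lies between the two.

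The difficulty is that BPG spreads each update over a set of questions. While the policy is diffuse, each logit moves by about $\alpha/A$, so fast adaptation needs a large $\alpha$. Once the policy concentrates, a single logit absorbs the whole update, including the update from a wrong grade.

We make three contributions. First, for $1\le\alpha\le\kappa\ln\ln A$ with $\kappa<1$, we prove that BPG converges with high probability and asks $O((A+\ln T)/\alpha)$ unsuitable questions (Theorem 3.4). The safe step size therefore *grows* with the number of actions. Second, we show that the constant one is sharp under independent grading errors of any fixed probability (Theorem 4.1). Third, we show that no larger step size restores reliability, which determines the optimal worst-case regret of BPG (Theorem 5.1 and Corollary 5.2).

## 2 BACKGROUND

### 2.1 Problem Formulation

The $A$ questions are numbered by consecutive integers in order of difficulty, with the unknown suitable question, or *target*, numbered $0$. At least $\varepsilon A$ questions lie on each side of it. The target grade is $G$, and all grades satisfy $|g-G|\le1$. As in the analysis of [12], the target receives the grade $G$.

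For a question $i\ne0$, put $\xi=g-G$ if $i<0$ and $\xi=G-g$ if $i>0$. A positive $\xi$ points towards the target. A user is *admissible* if
$$\mathbb E[\xi\mid\text{past},\,i]\ge\Delta .$$
The basic example is the *flip user*, whose values of $\xi$ are independent and equal $-1$ with probability $q\in(0,1/2)$ and $+1$ otherwise. Here $\Delta=1-2q$.

The regret $R_T$ counts the rounds among the first $T$ in which the target is not asked. The target is *lost* if it is asked at most $\sqrt A$ times in the entire infinite run. In that case $R_T\ge T-\sqrt A$ for all $T$.

We fix $\varepsilon\in(0,1/2)$ and $\Delta\in(0,1)$, let $A\to\infty$, and write
$$\Lambda=\ln A,\qquad L=\ln\ln A .$$
Positive constants $c,C$ may depend on the fixed parameters and change from line to line, and $\asymp$ means equality up to such constants. "With high probability" (w.h.p.) means probability $1-o(1)$, uniformly over the users and step sizes considered.

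### 2.2 Bootstrapped Policy Gradient

The logits $w_k$ start at zero, and question $k$ is asked with probability proportional to its weight $u_k=e^{w_k}$. For a set $\mathcal S$, let $Z_{\mathcal S}=\sum_{k\in\mathcal S}u_k$.

A question $i\ne0$ splits the others into an *inner* side $I=I(i)$, which contains the target, and an *outer* side $O=O(i)$. The better action set of [12] is $I$ when $\xi>0$ and $O$ when $\xi<0$. The update is therefore
$$w_k\leftarrow w_k+\alpha\xi\,\frac{u_k}{Z_I}\quad(k\in I),\qquad w_k\leftarrow w_k-\alpha\xi\,\frac{u_k}{Z_O}\quad(k\in O).\tag{1}$$
This is the coordinate form in [12, Section 3.2]. We also use it at the two end questions, where $O$ is empty.

Asking the target changes nothing. We call the other rounds *steps* and index time by them. Step $t$ draws $i\ne0$ with probability $p_i=u_i/Z$, where $Z=Z_{<0}+Z_{>0}$. The expected number of times the target is asked just before this step is $u_0/Z$. We write $\mathbb E_t$ for expectation given the history up to the end of the previous step, and set
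$$s_t=\alpha/Z_I,\qquad x_t=s_tu_0\le\alpha .$$
Thus $w_0$ moves by $\xi x_t$. In terms of the reciprocal weights $v_k=1/u_k$, Eq (1) reads
$$v_k\leftarrow v_ke^{-\xi s_t/v_k}\ge v_k-\xi s_t\quad(k\in I),\qquad v_k\leftarrow v_ke^{\xi\alpha/(Z_Ov_k)}\ge v_k+\frac{\xi\alpha}{Z_O}\quad(k\in O).\tag{2}$$
The decreases of the logits in one step total at most $\alpha$. Jensen's inequality therefore gives, for every set $\mathcal S$,
$$Z_{\mathcal S}(t)\ge|\mathcal S|\,e^{-\alpha t/|\mathcal S|}.\tag{3}$$

Reciprocal weights and sums of logits also appear in Lattimore's analysis of the ordinary policy gradient [8]. Our first lemma is a standard exponential supermartingale bound in the style of [3].

**Lemma 2.1.** *Let $X_t,h_t$ be determined by the end of step $t$, with $|X_t|\le h_t\le B$ and $\mathbb E_tX_t\ge\delta\,\mathbb E_th_t$ for some $\delta\in(0,1]$. Put $\lambda=\delta/(2B)$.*

*(i) With probability at least $1-2e^{-\lambda\ell}$, for all $n$,*
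$$\frac\delta2\sum_{t<n}\mathbb E_th_t-\ell\ \le\ \sum_{t<n}X_t\ \le\ \sum_{t<n}h_t\ \le\ 2\sum_{t<n}\mathbb E_th_t+\ell .$$

*(ii) $\mathbb E\sum_th_t\exp(-\lambda\sum_{t'<t}X_{t'})\le4B/\delta^2$.*

*Proof.* Since $e^y\le1+y+y^2$ for $|y|\le1$, we have
$$\mathbb E_te^{-\lambda X_t}\le1-\tfrac{\lambda\delta}2\mathbb E_th_t,\qquad \mathbb E_te^{\lambda h_t}\le1+2\lambda\mathbb E_th_t .$$
The maximal inequality for nonnegative supermartingales gives (i). Telescoping the first bound gives (ii). □

We apply the lemma from stopping times, and set $X_t=h_t=0$ on steps that we wish to ignore.

**Lemma 2.2.** *Let $\alpha\ge1$ and let $\nu$ be a stopping time.*

*(i) For $k\in\{-1,0,1\}$ there is a random variable $U$, with conditional mean at most $4\alpha/\Delta^2$ at time $\nu$, such that for all $n$,*
$$\sum_{\nu\le t\le n}s_t\mathbf 1\{k\in I\}\le U\max_{\nu\le t\le n}v_k(t).$$

*(ii) If $\alpha\ge2$ and $\sum_{t\ge\nu}s_t\le v_0(\nu)/2$, then $\sum_{t\ge\nu}u_0/Z\le1$.*

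*Proof.* These three questions never lie in $O$. Hence $w_k$ moves by $\xi h_t$, where $h_t=s_tu_k\mathbf 1\{k\in I\}\le\alpha$. Let $U$ be the sum in Lemma 2.1(ii), and let $\bar v$ be the maximum in (i). As $\lambda\le1$, we have $v_k(t)\le\bar v\,(v_k(t)/v_k(\nu))^\lambda$. Multiplying by $h_t$ and summing proves (i).

In (ii), Eq (2) gives $u_0\le2u_0(\nu)$ forever. So $\sum u_0/(u_0+Z)\le\sum u_0s_t/\alpha\le1/2$. In particular $u_0\le Z$ at every step, and the claim follows. □

## 3 CONVERGENCE BELOW THE CRITICAL STEP SIZE

### 3.1 Motivation

The following heuristic explains the threshold. While the policy is diffuse, Eq (2) shifts all inner reciprocal weights by nearly the same amount. The gap $v_1-v_0$ then changes only when question $1$ is drawn, each time by about $\alpha/Z$. This happens about $1/\alpha$ times per unit increase of $w_0$, and $w_0$ must climb to about $\Lambda$. The gap thus reaches about $\Lambda/Z$, so the neighbors of the target stall at weight about $Z/\Lambda$.

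When the target first dominates, one wrong grade can send its weight from about $Z$ down to about $Ze^{-\alpha}$. It stays ahead of its neighbors precisely when $e^\alpha<\Lambda$. If it falls behind both, each neighbor promotes the other, and they absorb the updates meant for the target.

### 3.2 The Policy Before It Concentrates

Call the questions with $0<|k|\le\varepsilon A/2$ the *core*. The next proposition makes the first half of the heuristic precise. Its proof is in Appendix A.

**Proposition 3.1.** *(Policy profile) Let $1\le\alpha\le L^2$ and let the user be admissible. There are a constant $a\in(0,1)$ and a stopping time $\tau$ such that, w.h.p., $\tau\le CA/\alpha$, $\sum_{t<\tau}u_0/Z\le C\Lambda$, and the following hold at time $\tau$ with $H=Z(\tau)$:*

*(a) $cA\le H\le A\Lambda^{1-a}$ and $u_0\asymp Ae^{-\sqrt L}$.*

*(b) $u_{\pm1}\asymp H/\Lambda$. Core questions have $u_k\le C\min\{H/\Lambda,A/|k|\}$, and questions beyond the core have $u_k\le A^{1/10}$.*

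*(c) On each side, the core questions with $u_k\le A^{2/3}$ have total weight at least $cH$.*

For the next two lemmas, we condition on such a state at time $\tau$. Put $\tau'=\tau+\lceil\Lambda^4\rceil$ and $S_t=\sum_{\tau\le t'<t}s_{t'}$.

**Lemma 3.2.** *Fix $\eta>0$. Throughout $[\tau,\tau']$ we have $Z_{<0},Z_{>0}\ge cH$. Moreover, w.h.p., at every $t\in[\tau,\tau']$ with $S_t\le\Lambda^{1-\eta}/H$,*
$$u_k(t)\le2u_k(\tau)\quad(k\ne0),\qquad u_{\pm1}(t)\ge u_{\pm1}(\tau)/2 .$$

*Proof.* By Eq (3), $Z_I\ge cA$, and $Z_O\ge cA$ whenever the drawn question is in the core. For the questions in (c), $v_k$ therefore moves by at most $C\alpha/A$ per step. This is negligible and proves the first claim.

For a core question, Eq (2) gives
$$v_k(t)\ge v_k(\tau)-S_t+\sum_{\tau\le t'<t}\xi\alpha\mathbf 1\{k\in O\}/Z_O .$$
Here $S_t=o(v_k(\tau))$ by (b). By Lemma 2.1(i), the last sum stays above $-v_k(\tau)/4$ except with probability
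$$2e^{-cAv_k(\tau)/\alpha}\le2e^{-c(\Lambda^a+|k|)/L^2}.$$
These probabilities sum to $o(1)$.

While the weights beyond the core are at most $2A^{1/10}$, the questions $i$ with $Z_{O(i)}<\sqrt A$ have total weight at most $2\sqrt A+4A^{1/10}$. So w.h.p. none of them is drawn. Each $v_k$ then falls by at most $\alpha/\sqrt A$ per step, which is negligible beyond the core.

Finally, $s_tu_{\pm1}\le C\alpha/\Lambda\le1$, so $v_{\pm1}$ rises by at most $2S_t$ in total. □

**Lemma 3.3.** *Fix $\kappa\in(0,1)$ and put $\eta=\min\{a,1-\kappa\}/4$. Let $\sigma\in[\tau,\tau']$ be a stopping time such that $x_t\le\kappa L$ for $\tau\le t<\sigma$. Then w.h.p.*
$$S_\sigma\le\frac{\Lambda^{1-\eta}}{2H},\qquad w_0(\sigma)\ge\frac{\Delta\alpha(\sigma-\tau)}{2\Lambda}-\alpha\Lambda .$$

*Proof.* Call a step *small* if it starts with $u_0\le H\Lambda^{-\eta}$. Such a step has $x_t\le C\alpha\Lambda^{-\eta}$. By Lemma 2.1(i) and a union bound over starting times, w.h.p. no run of consecutive small steps lowers $w_0$ by more than $1$.

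At time $\tau$, (a) gives $u_0\ge H\Lambda^{3\eta-1}$. After a step that is not small, $u_0\ge H\Lambda^{-\eta-\kappa}\ge H\Lambda^{3\eta-1}$. Hence $u_0\ge H\Lambda^{2\eta-1}$ throughout $[\tau,\sigma]$.

Lemma 2.2(i) with $k=0$ and Markov's inequality now give the bound on $S_\sigma$. Lemma 3.2 then gives $Z\le2H$, so $x_t\ge\alpha/\Lambda$ whichever question is drawn. Lemma 2.1(i) with $B=\alpha$ and $\ell=\alpha\Lambda$ gives the bound on $w_0$. □

### 3.3 Convergence Analysis

**Theorem 3.4.** *(Safe step sizes) Fix $\kappa<1$, and let $1\le\alpha\le\kappa\ln\ln A$. For every admissible user, w.h.p. the policy converges to the target and*
$$R_T\le C\,\frac{A+\ln T}{\alpha}\qquad\text{for all }T\ge1 .$$

*Proof.* Since $x_t\le\alpha$, Lemma 3.3 applies with $\sigma=\tau'$. Together with Lemma 3.2, it shows that w.h.p. every lead $d_k=w_0-w_k$, $k\ne0$, is at least $2\alpha\Lambda^2$ at time $\tau'$.

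While all leads are at least $\alpha\Lambda^2$, each moves by $\xi h_t$ with $\alpha/2\le h_t\le2\alpha$. Apply Lemma 2.1(i) with $\ell=\alpha\Lambda^2$ and take a union bound over $k$. We obtain, w.h.p.,
$$d_k(\tau'+n)\ge\alpha\Lambda^2+\Delta\alpha n/4\qquad(k\ne0,\ n\ge0).$$
This proves convergence.

In such a state, a round misses the target with probability at most $e^{-\Lambda-\Delta\alpha n/4}$. The next step therefore comes within $e^{\Delta\alpha n/8}$ rounds with probability at most $e^{-\Lambda-\Delta\alpha n/8}$. These probabilities sum to $o(1)$. Hence w.h.p. $R_T\le\tau'+1+8\ln T/(\Delta\alpha)$ for all $T$. □

The choice $\alpha=\frac12\ln\ln A$ requires no knowledge of the margin, the noise or the horizon. With this choice, BPG settles on the target after asking only a vanishing fraction of the questions.

## 4 FAILURE ABOVE THE CRITICAL STEP SIZE

The convergence proof for the expected update rests on the target remaining the most probable question [12, Proposition B.1]. Above the threshold, noise can destroy this property permanently.

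**Theorem 4.1.** *(Sharpness) Fix $\kappa>1$ and $q\in(0,1/2)$. There is $c>0$ such that, for all large $A$ and all $\alpha\in[\kappa L,L^2]$, BPG loses the target of the flip user with probability at least $c$.*

*Proof.* We first push the target below both neighbors, and then show that it stays there.

**Approaching concentration.** Start from Proposition 3.1, and put $z=u_0/H$ and $\omega=\sqrt{\ln L}$. At time $\tau$ we have $\alpha z=o(1)$. Let $\sigma$ be the first later time with $\alpha z\ge\omega$, or $\tau'$ if that comes earlier.

Before $\sigma$ we have $x_t\le C\omega\le L/2$, so Lemma 3.3 applies. Since $w_0(\sigma)\le2\Lambda$, it gives w.h.p. $\sigma\le\tau+C\Lambda^2$, and therefore
$$\omega\le\alpha z_\sigma\le e^{C\omega}.$$
Three more steps add at most $C\alpha/H$ to $S_t$. So by Lemma 3.2, w.h.p., up to time $\sigma+3$,
$$cH\le Z_I-u_0\le2H,\qquad \max_ip_i\le C/\Lambda,\qquad u_{\pm1}\ge cH/\Lambda .\tag{4}$$

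**Pushing the target down.** Let $D$ be a large constant, on which the constants $c,C$ in this part do not depend. By Eq (4), $x_\sigma\asymp\alpha z_\sigma$, so $c\omega\le x_\sigma=o(\alpha)$.

We claim that w.h.p. $z_\sigma e^{x_\sigma}\notin[1/D,D]$. Otherwise $x_\sigma=\alpha u_0/Z_I$ lies in an interval of length $2\ln D$ that is fixed before the draw. This confines $Z_I$ to an interval of length $CH(\ln D)/\omega$. As $i$ moves outwards on either side, $Z_{I(i)}$ increases by the weight of each question passed. The probability of such a draw is thus at most $C(\ln D)/\omega+C/\Lambda=o(1)$.

Require $\xi=+1$ at step $\sigma$. There are two cases.

- If $z_{\sigma+1}>D$, then also $z_{\sigma+1}\le e^{o(\alpha)}$.
- If $z_{\sigma+1}<1/D$, require $\xi=+1$ once more. Here $x_{\sigma+1}\asymp\alpha z_{\sigma+1}$ lies between $ce^{c\omega}$ and $C\alpha/D$. Since $\ln\alpha\le2\omega^2$, we get $z_{\sigma+2}\ge\alpha^{-1}\exp(ce^{c\omega})>D$.

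In both cases we have reached $D\le z\le e^{C\alpha/D}$. The next step has $x_t\ge\alpha(1-2/D)$. Require $\xi=-1$ there, which leaves $z\le e^{-\alpha(1-C/D)}$.

By Eq (4), $u_{\pm1}\ge cHe^{-\alpha/\kappa}$. Put $\theta=(1-1/\kappa)/3$ and take $D$ large. With probability at least $q(1-q)^2-o(1)$, we have reached a stopping time $\nu$ with
$$w_{\pm1}(\nu)\ge w_0(\nu)+2\theta\alpha,\qquad \sum_{t<\nu}u_0/Z\le A^{o(1)}.\tag{5}$$

**Keeping the target down.** Call a move of $w_1$ or $w_{-1}$ *large* if its size exceeds $\theta'\alpha$. Its size is known before the grade is given. Let $\tilde{\mathbb P}$ be the law under which the first $n$ large moves of each of these logits after $\nu$ receive $\xi=+1$. This user is admissible, and $\mathbb P\ge(1-q)^{2n}\tilde{\mathbb P}$.

Apply Lemma 2.1(i) under $\tilde{\mathbb P}$ to either logit. The moves that are not large have partial sums at least $-\theta\alpha$, except with probability $2e^{-\Delta\theta/(2\theta')}$. The first $n$ large moves gain at least $n\theta'\alpha$. The later large moves never lose more than this, except with probability $2e^{-\Delta n\theta'/2}$. Choose $\theta'$ small and then $n$ large. With $\tilde{\mathbb P}$-probability at least $3/4$, neither logit ever falls more than $\theta\alpha$ below its value at $\nu$.

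Every inner side contains $1$ or $-1$. By Lemma 2.2(i), Markov's inequality and Eq (5), with $\tilde{\mathbb P}$-probability at least $1/2$,
$$\sum_{t\ge\nu}s_t\le C\alpha e^{-\theta\alpha}v_0(\nu)\le v_0(\nu)/2 .$$
Lemma 2.2(ii) now shows that $\sum_{t\ge0}u_0/Z\le A^{o(1)}$ with $\mathbb P$-probability at least $c$. Given all the steps, this sum is the expected number of times the target is asked. Markov's inequality completes the proof. □

## 5 GENERALIZATION TO ALL STEP SIZES

One might hope that a very large step size, of order $A$ say, turns BPG into a reliable form of bisection. A single noisy grade rules this out.

The *single-slip user* returns $\xi=\Delta$ at every step but one. At the first step with $u_0/Z_I\ge0.9$, it returns $\xi=\pm1$ with mean $\Delta$. Its conditional mean grades are the same as those of the flip user.

**Theorem 5.1.** *(Large step sizes) There is an absolute constant $\Delta_0>0$ with the following property. For fixed $\Delta\le\Delta_0$, all large $A$ and every $\alpha\ge L^2$, BPG loses the target of the single-slip user with probability at least $c$.*

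The proof is in Appendix B. We can now optimize over the step size.

**Corollary 5.2.** *(Optimal regret of BPG) Fix $\Delta\le\Delta_0$ and a sufficiently small $\delta>0$, and let $2\sqrt A\le T\le e^A$. Let $R^*$ be the least number for which some constant step size ensures $\mathbb P(R_T\le R^*)\ge1-\delta$ for all admissible users. Then*
$$R^*\asymp\min\Big\{T,\ \frac{A}{\ln\ln A}\Big\}.$$

*Proof.* The upper bound follows from $R_T\le T$ and Theorem 3.4 with $\alpha=L/2$.

If $\alpha\ge2L$, Theorems 4.1 and 5.1 supply a user with $R_T\ge T/2$ with probability at least $c$. We take $\delta<c$.

If $\alpha<2L$, consider the first $n=\min\{T,\lfloor\varepsilon A/(12L)\rfloor\}$ rounds. By Eq (3), each side weighs at least $\varepsilon A/2$. Eq (2) then gives $v_0\ge2/3$. The target has probability at most $C/A$ in each of these rounds, so w.h.p. $R_T\ge n/2$. □

## 6 DISCUSSION AND CONCLUSION

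Under noisy grades, BPG has the critical step size $\ln\ln A$. For pass/fail grades with $G=1/2$ at the unsuitable questions, rescaling gives $2\ln\ln A$. The aim of [12], adaptation within a horizon $T\ll A$, is therefore attained by the sampled algorithm. The worst-case gain is only a factor $\ln\ln A$, far from the logarithmic cost of noisy binary search. The obstacle is that an update is shared within a set in proportion to current weight, which lets two wrong questions promote each other indefinitely.

Several limits of the analysis should be noted. We assume a constant step size, a fixed margin $\Delta$, and a target that lies away from the ends and is graded exactly. For $\alpha>L^2$, our lower bound uses noise whose timing depends on the history. We expect independent flips to cause failure in that range too, but have not proved it. The results are asymptotic, and since $\ln\ln1000<2$, they make no numerical prediction about the simulations in [12]. It remains open whether a step size that responds to the current policy can achieve polylogarithmic regret under noise.

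## APPENDIX

## A PROOF OF PROPOSITION 3.1

Let the *rims* $\mathcal B_\pm$ be the $N=\lceil e^{\sqrt\Lambda}\rceil$ outermost questions on each side. The *belt* consists of the questions between the core and the rims. We argue for $k>0$, as the other side is symmetric.

Put $M=e^{\sqrt L}$, $J=\lfloor\ln(A/M)\rfloor$ and $m=\min\{Z_{<0},Z_{>0}\}$. Note that $M$ exceeds every fixed power of $L$. Let $t_j$ be the first time with $w_0\ge j$. Let $\tau$ be the first time at which $w_0\ge J$, or $t\ge A(\ln L)/\alpha$, or one of the following conditions fails:

- (C1) $u_k\le2u_0$ off the rims, and $u_k\le L$ on the belt.
- (C2) $e^{\sqrt\Lambda/2}\le Z_{\mathcal B_\pm}\le A^{1/10}$.
- (C3) $Z\le A\Lambda^2$ and $\sum_{t'<t}x_{t'}^2\le M^{-1/2}$.

All processes below are stopped at $\tau$. *Epoch $j$* consists of the steps $t_j\le t<\min\{t_{j+1},\tau\}$.

Before $\tau$, Eq (3) gives $m\ge A/L^C$, and $Z_{O(i)}\ge A/L^C$ for $i$ in the core. Hence $x_t\le L^C/M$. Also $u_i\le Z_{I(i)}$ for all $i\neq0$, and $u_i\le Z_{O(i)}$ off the rims. Define
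$$F=\sum_{i\ne0}u_i/Z_{I(i)},\qquad \beta_t=\mathbb E_ts_t=\alpha F/Z .$$
Using $\ln(1+y)\le y\le2\ln(1+y)$ on $[0,1]$ and telescoping, we obtain, for $k$ off the rims,
$$\frac12\le F\le\min\Big\{\frac Zm,\ 4\ln\frac{2Z}m\Big\}\le CL,\qquad \sum_{0<i\le k}\frac{u_i}{Z_{>i}}\asymp\ln\frac{Z_{>0}}{Z_{>k}}.\tag{6}$$

**Step 1: The target.** Apply Lemma 2.1(i) to $X_t=\xi x_t$ from each $t_j$, with $\ell=1/4$. The total failure probability is at most $2J\exp(-M/L^C)=o(1)$. So w.h.p. $u_0\asymp e^j$ during epoch $j$ and at its end, and
$$\sum_{\text{epoch }j}(x_t+u_0\beta_t)\le C,\qquad \sum_{\text{epoch }j}u_0\beta_t\ge c\quad\text{if }t_{j+1}\le\tau .\tag{7}$$
In particular, $\sum_{t<\tau}x_t^2\le\sum_{j<J}L^Ce^j/A\le L^C/M$.

**Step 2: The gaps.** For $k>0$ off the rim, define
$$b_k(i)=\frac{\mathbf 1\{0<i\le k\}}{Z_{I(i)}}+\frac{\mathbf 1\{0<i<k\}}{Z_{O(i)}},\qquad K_k(t)=\alpha\sum_{t'<t}\mathbb E_{t'}b_k .$$
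Then $K_k(t)$ is nondecreasing in $k$ and $t$. We compare it with the gap $v_k-v_0$.

Suppose first that the drawn question $i$ lies outside $(0,k]$. Then $0$ and $k$ undergo the same map in Eq (2). By the mean value theorem and (C1), the gap is multiplied by $(1+y)e^{-y}$ for some $|y|\le2x_t$. This factor lies in $[1-4x_t^2,1]$. By (C3), the product $\Pi_t$ of all such factors before time $t$ lies in $[1/2,1]$.

Suppose next that $0<i\le k$. Then the gap increases by $\alpha b_k(i)(\xi+o(1))$, because $x_t$ and, when $i<k$, $\alpha u_k/Z_O$ are uniformly $o(1)$.

It follows that $(v_k-v_0)/\Pi_t$ is a sum to which Lemma 2.1 applies, with $h_t=3\alpha b_k$ and $\delta=\Delta/4$. We may take $B=L^C/A$ in the core and $B=L^Ce^{-\sqrt\Lambda/2}$ on the belt. Choose
$$\ell=\zeta_k:=\frac{M+|k|}{A\sqrt M}.$$
The failure probability is at most $2\exp(-(M+|k|)/(\sqrt ML^C))$ in the core and at most $A^{-2}$ on the belt. These sum to $o(1)$. Hence w.h.p., for all $k\neq0$ off the rims and all $t\le\tau$,
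$$cK_k-\zeta_k\le v_k-v_0\le CK_k+\zeta_k .\tag{8}$$

**Step 3: The rims.** For $k\in\mathcal B_+$, let $X_t=w_k(t)-w_k(t+1)$ and
$$h_t=\alpha u_k\big(\mathbf 1\{k\in I\}/Z_I+\mathbf 1\{k\in O\}/Z_O\big)\le\alpha .$$
By Eq (6), the draws with $k\in I$ contribute at most $C\alpha p_kL$ to $\mathbb E_th_t$. By Eq (6) and (C2), the draws off the rim with $k\in O$ contribute an amount $\asymp\alpha p_k\Lambda$. So Lemma 2.1 applies with $\delta=\Delta/2$.

Part (i) of that lemma, with $\ell=\Lambda^{2/3}$, shows that w.h.p. all rim logits stay at most $\Lambda^{2/3}$. This gives the upper bound in (C2) at time $\tau$.

Part (ii) gives $\mathbb E\sum_tp_k\mathbf 1\{w_k\ge0\}\le C$. Also $\sum_tp_k\mathbf 1\{w_k<0\}\le\tau L^C/A\le L^C$. Each rim question is thus drawn at most $L^C$ times in expectation.

Let $W_k$ be the sum of the decreases of $w_k$ over the steps that draw from $\mathcal B_+$ or start with $w_k\le-L$. Then $w_k\ge-L-\alpha-W_k$ up to time $\tau$. A draw from $\mathcal B_+$ adds at most $\alpha$ to $\sum_kW_k$. When $w_k\le-L$, the other draws add at most $C\alpha p_k\Lambda\le L^C/A$ to $W_k$ in conditional expectation. Hence $\mathbb E\sum_{k\in\mathcal B_+}W_k\le NL^C$.

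By Markov's inequality, w.h.p. the average logit of $\mathcal B_+$ stays above $-\sqrt\Lambda/2$. Jensen's inequality gives the lower bound in (C2) at time $\tau$.

The rest of the proof is deterministic on the events of Steps 1–3.

**Step 4: The stopping time.** In epoch $0$ we have $Z\le CA$, so $u_0\beta_t\ge c\alpha/A$. By Eq (7), this epoch has at most $CA/\alpha$ steps. Eq (3) then gives $m\ge cA$ and $\beta_t\le C\alpha/A$. So if $t_1\le\tau$, the epoch has at least $cA/\alpha$ steps.

In that case, fix $k$ off the rim. Either $K_k(t_1)\ge1$, or Eq (8) gives $u_i\ge c$ for all $0<i\le k$ throughout epoch $0$. Both alternatives yield $K_k(t_1)\ge ck/A$.

Before $t_1$ we have $v_0\ge1/e$, and at all times up to $\tau$ we have $v_0\ge cM/A$. Therefore $\zeta_k=o(v_0+K_k)$, and Eq (8) becomes
$$v_k\ge(1-o(1))v_0,\qquad v_k\asymp v_0+K_k\ge c|k|/A\qquad(t\le\tau).\tag{9}$$

Summing over $k$ gives $Z\le CA(j+1)$ during epoch $j$ and at its end. So (C1)–(C3) all hold at $\tau$. By Eq (7), epoch $j$ has at most $CA(j+1)e^{-j}/\alpha$ steps. Hence $\tau\le CA/\alpha$, and so $\tau=t_J$.

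Eq (3) now shows that, on each side, the questions beyond the core weigh at least $cA$ up to time $\tau$. Eq (7) also gives $\sum_{t<\tau}u_0/Z\le2\sum_{t<\tau}u_0\beta_t\le C\Lambda$.

**Step 5: Upper bounds on the weights.** Define
$$P_j=A\sum_{t<t_j}\frac{\alpha u_0}{Zm}=A\sum_{t<t_j}\frac{u_0\beta_t}{Fm}.$$
By Eqs (6) and (7), with extrema taken over epoch $j$,
$$\frac{cA}{\max Z}\le P_{j+1}-P_j\le\frac{CA}{\min m}.\tag{10}$$
In particular $P_1\asymp1$ and $P_j\le Cj$. For $1\le j\le J':=J-\lceil2L\rceil$, put
$$Q_j=\sum_{l=1}^j\frac1{P_l},\qquad r_j=\frac{c_0Ae^{-j}}{P_j},$$
and set $Q_j=Q_{J'}$ for $j>J'$. Then $r_j\ge10$ and $r_{j+1}\le r_j/e$.

Choose the constant $c_0$ so small that $r_1\le\varepsilon A/2$ and $4r_je^j\le m/2$ at all times. Before $t_j$, the questions with $0<|i|\le r_j$ then weigh at most $m/2$ in total. For $0<i\le r_j$ we thus have $Z_{I(i)}\asymp Z_{<0}$ and $Z_{O(i)}\asymp Z_{>0}$, so $1/Z_{I(i)}+1/Z_{O(i)}\asymp1/m$.

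For $0<k\le r_j$, this gives $K_k(t_j)\le CkP_j/A\le Ce^{-j}$. By Eq (9), these questions have $u_k\asymp u_0$ before $t_j$. Substituting back into the definition of $K_k$,
$$K_k(t_j)\asymp|k|P_j/A\qquad(2\le|k|\le r_j).\tag{11}$$

By monotonicity, $u_k\le Ce^j$ for all $t\ge t_j$ and all $|k|>r_j$ off the rims. We now sum over the *shells* $r_{l+1}<|k|\le r_l$, $l<j$, and use (C1) for $|k|\le r_j$. This gives $Z\le CAQ_j$ in epoch $j$ for $1\le j\le J'$.

The same bound holds from $t_{J'}$ through $\tau$. Indeed, by Eq (11), the questions with $0<|k|\le r_{J'}$ weigh at most $4u_0+CAL/P_{J'}$, whereas $Q_{J'}\ge J'/P_{J'}$.

**Step 6: Lower bounds on the weights.** Let $\Gamma\ge1$ be the least number such that $v_k(t)\le\Gamma e^{-j}$ whenever $1\le j\le J'$, $0<|k|\le r_j$ and $t_j\le t\le\tau$.

After $t_l$, each half of shell $l$ weighs at least $cA/(\Gamma P_l)$. Adding the questions beyond the core,
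$$Z_{>r_j},\ Z_{<-r_j}\ge cAQ_j/\Gamma\qquad(t\ge t_j).$$
Let $0<k\le r_j$. In an epoch $l\ge j$, Eq (6) and Step 5 give
$$\alpha\mathbb E_tb_k\le C\beta_t\big(1+\ln(\Gamma Q_l/Q_j)\big).$$
Since $P_j$ increases, $Q_l/Q_j\le1+l-j$. By Eq (7), the sum of $\beta_t$ over epoch $l$ is at most $Ce^{-l}$. Therefore $K_k(\tau)\le Ce^{-j}(1+\ln\Gamma)$.

Eq (9) now yields $\Gamma\le C(1+\ln\Gamma)$, so $\Gamma\le C$. We conclude that $m\asymp Z\asymp AQ_j$ in every epoch $j\ge1$, and that $H\asymp AQ_{J'}$.

**Step 7: Conclusion.** Eq (10) becomes $P_{j+1}-P_j\asymp1/Q_j$. For $1\le j<J'$,
$$P_{j+1}Q_{j+1}-P_jQ_j=(P_{j+1}-P_j)Q_j+1\asymp1 .$$
Thus $P_jQ_j\asymp j$, and so $P_{j+1}/P_j\ge1+c/j$. This gives $P_{J'}\ge c\Lambda^{2a}$ for some constant $a\in(0,1)$. Since $H\asymp A\Lambda/P_{J'}$ and $u_0(\tau)\asymp e^J$, part (a) follows.

As $m\asymp Z$, the first term of $b_k$ alone has order $1/m$, so Eq (11) extends to $k=\pm1$. Hence $K_{\pm1}(t_{J'})\asymp\Lambda/H$. By Eq (7), each of the remaining $\lceil2L\rceil$ epochs adds at most $C/H$ to $K_{\pm1}$. Moreover $v_0(\tau)\asymp M/A=o(\Lambda/H)$. Part (b) now follows from Eq (9), the monotonicity of $K_k$, and (C2).

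Finally, the questions in the shells $l\le J'/2$ have weights at most $C\sqrt A$. On each side they weigh at least $cAQ_{\lfloor J'/2\rfloor}\ge cH$ in total. This is (c). □

## B PROOF OF THEOREM 5.1

Put $\gamma=\Delta\alpha$, so that $\gamma\ge L$ for large $A$. Let $\sigma$ be the noisy step, and write
$$d_k=w_0-w_k,\qquad Y=Z/u_0=\sum_{k\ne0}e^{-d_k}.$$
We show that, for an absolute constant $C_1\ge1$, with probability at least $c$ the noisy step starts with
$$d_{\pm1}\le C_1\gamma,\qquad w_0\le C(\Lambda+\gamma),\qquad Y\ge A^{-1/4}.\tag{12}$$

**A potential function.** Consider the process with $\xi=\Delta$ at every step, up to the first time $\sigma'$ with $Y\le1/9$. It agrees with ours until $\sigma$, and $\sigma\le\sigma'$.

Let $Y_I$ be the part of the sum $Y$ indexed by $I$. A step raises $w_0$ by $y=\gamma/(1+Y_I)$. By induction, all $d_k$ are nonnegative and nondecreasing. Those outside $I$ grow by at least $y$, the two leads $d_{\pm1}$ grow by at most $y$, and none grows by more than $2\gamma$. The next value $Y'$ of $Y$ therefore satisfies
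$$Ye^{-2\gamma}\le Y'\le Y_I+(Y-Y_I)e^{-y}.$$

Call a draw *good* if $Y_I\le3Y/4$. On the heavier side, all questions from the target out to the weighted median are good. So a draw is good with probability at least $1/4$. Good draws have larger $y$ than the others, so they account for at least a quarter of $\mathbb E_ty$.

The potential $\Psi=\ln Y-\gamma/(1+Y)$ never increases. A good draw lowers it by at least $y/240$, as the following cases show.

- If $y\le1$, then $Y'\le(1-y/8)Y$.
- If $Y'\le Ye^{-y/2}$, the logarithm falls by at least $y/2$.
- Otherwise $Y'\le7Y/8$ and $Y'\le Y_I+Y'e^{-1/2}$, so $Y'\le3Y_I$. The second term of $\Psi$ then falls by $\frac{\gamma}{1+Y'}\cdot\frac{Y-Y'}{1+Y}\ge\frac y3\cdot\frac1{80}$.

Hence, for any stopping time $\nu\le\sigma'$ and an absolute constant $C_0$,
$$\mathbb E_\nu\sum_{\nu\le t<\sigma'}y_t\le C_0\big(\ln(1+Y(\nu))+\gamma\big).\tag{13}$$
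As $y_t\ge\gamma/A$, this also shows that $\sigma'$ is finite almost surely.

**Case 1: $\gamma\le\Lambda/(4C_1)$.** Let $\nu$ be the first time with $Y\le\Lambda^6$ or $u_0\ge A/\Lambda^4$. Before $\nu$, a good draw lowers $Y$ by at least $\gamma/16$. So $\nu\le640A/\gamma$ with probability at least $0.9$, and we work up to this horizon.

Eq (3) gives $Z_I\ge cA$, so $y_t\le C\Lambda^{-3}$. Since $\sum_{t<\nu}y_t=w_0(\nu)\le\Lambda$, we have $\sum_{t<\nu}y_t^2=o(1)$. As in Step 2 of Appendix A, the draws outside $(0,k]$ multiply $v_k-v_0$ by factors at most $1$ whose product is at least $1/2$. A draw in $(0,k]$ adds at least $\gamma/(2Z_I)$ to this gap, and at most $\gamma/Z_I$ if $k=1$.

Since $p_{\pm1}\le1/Y\le2y_t/\gamma$, the questions $\pm1$ are drawn at most $4\Lambda/\gamma$ times in expectation. So w.h.p. $v_{\pm1}-v_0\le\Lambda^2/A\le v_0$ at time $\nu$, which gives $d_{\pm1}(\nu)\le1$.

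During the first $cA/\gamma$ steps, with $c$ small, all weights are at most $2$ and all core weights are at least $1/2$. By a Chernoff bound, w.h.p. every interval $(0,k]$ with $k\ge\Lambda^3$ receives at least $ck/\gamma$ of these draws, and likewise on the left. Thus $v_k(\nu)\ge c|k|/A$ for $|k|\ge\Lambda^3$, and
$$Z(\nu)\le2\Lambda^3u_0(\nu)+CA\Lambda .$$
So $Y(\nu)\le\Lambda^6$, whichever condition triggered $\nu$.

Now apply Eq (13) and Markov's inequality, using $L\le\gamma$. For a large absolute constant $C_1$, with probability at least $1/2$ we have $d_{\pm1}\le C_1\gamma$ and $w_0\le\Lambda+C_1\gamma$ at $\sigma'$, hence also at $\sigma$. Then $Y\ge e^{-d_1}\ge A^{-1/4}$, which proves Eq (12).

**Case 2: $\gamma>\Lambda/(4C_1)$.** Let $\nu$ be the first time with $Y\le10$. Let $\tilde{\mathbb P}$ be the law under which each draw before $\nu$ is conditioned to avoid $\pm1$. Under this law $w_{-1}=w_0=w_1$ until $\nu$, so the noisy step does not occur earlier.

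A draw is still good with probability at least $1/4-1/10$. The argument for Eq (13) thus shows that $\sum_{t<\nu}y_t\le C\gamma$ with $\tilde{\mathbb P}$-probability at least $1/2$. On this event $\sum_{t<\nu}1/Y\le C$, so the likelihood ratio $\prod_{t<\nu}(1-2/Y)$ is at least $c$. Under the true law we therefore reach, with probability at least $c$, a state with $Y\le10$ and $w_{-1}=w_0=w_1\le C\gamma$.

With probability at least $1/100$, the next two draws are $1$ and then $-1$. The first has $\gamma/11\le y\le\gamma/2$ and keeps $w_{-1}=w_0$. The second has $Y_I\le10e^{-\gamma/11}\le1/9$, so it is the noisy step. At its start $d_{-1}=0$, $d_1\le\gamma/2$ and $Y\ge1$. This proves Eq (12).

**The slip.** Put $\Delta_0=0.3/C_1$. With probability $(1-\Delta)/2$, the noisy step returns $\xi=-1$. It lowers $w_0$ by at least $0.9\alpha$ and each of $w_{\pm1}$ by at most $0.1\alpha$. By Eq (12), we then have $w_{\pm1}-w_0\ge\alpha/2$.

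Afterwards $w_{\pm1}$ never decrease. Lemma 2.2(i) for $k=\pm1$ gives w.h.p. $\sum_{t>\sigma}s_t\le v_0(\sigma+1)/2$, so $\sum_{t>\sigma}1/Y\le1$ by Lemma 2.2(ii). Before $\sigma$ we have $Y>1/9$, so $1/Y\le10y_t/\gamma$. Altogether, with probability at least $c$,
$$\sum_{t\ge0}u_0/Z\le10\,w_0(\sigma)/\gamma+A^{1/4}+1\le A^{1/3}.$$
Given all the steps, this sum is the expected number of times the target is asked. By Markov's inequality, the target is lost with probability at least $c$. □

## REFERENCES

[1] Dorian Baudry, Emmeran Johnson, Simon Vary, Ciara Pike-Burke, and Patrick Rebeschini. 2025. Does stochastic gradient really succeed for bandits? In *Advances in Neural Information Processing Systems 38*.

[2] Marat V. Burnashev and Kamil Sh. Zigangirov. 1974. An interval estimation problem for controlled observations. *Problemy Peredachi Informatsii* 10, 3, 51–61.

[3] David A. Freedman. 1975. On tail probabilities for martingales. *Annals of Probability* 3, 1, 100–118.

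[4] Lucas Gretta and Eric Price. 2023. Sharp noisy binary search with monotonic probabilities. *arXiv:2311.00840*.

[5] Richard M. Karp and Robert Kleinberg. 2007. Noisy binary search and its applications. In *Proceedings of the 18th ACM-SIAM Symposium on Discrete Algorithms*. 881–890.

[6] Damien Lamberton, Gilles Pagès, and Pierre Tarrès. 2004. When can the two-armed bandit algorithm be trusted? *Annals of Applied Probability* 14, 3, 1424–1454.

[7] Tor Lattimore. 2026. A diffusion analysis of policy gradient for stochastic bandits. *arXiv:2603.10219*.

[8] Tor Lattimore. 2026. A Lyapunov analysis of softmax policy gradient for stochastic bandits. *arXiv:2603.26547*.

[9] Jincheng Mei, Bo Dai, Alekh Agarwal, Sharan Vaswani, Anant Raj, Csaba Szepesvári, and Dale Schuurmans. 2024. Small steps no more: Global convergence of stochastic gradient bandits for arbitrary learning rates. In *Advances in Neural Information Processing Systems 37*.

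[10] Jincheng Mei, Bo Dai, Chenjun Xiao, Csaba Szepesvári, and Dale Schuurmans. 2021. Understanding the effect of stochasticity in policy optimization. In *Advances in Neural Information Processing Systems 34*.

[11] Avi Segal, Yossi Ben David, Joseph Jay Williams, Kobi Gal, and Yaar Shalom. 2018. Combining difficulty ranking with multi-armed bandits to sequence educational content. In *International Conference on Artificial Intelligence in Education*. 317–321.

[12] Yaqian Zhang and Wooi-Boon Goh. 2019. Bootstrapped policy gradient for difficulty adaptation in intelligent tutoring systems. In *Proceedings of the 18th International Conference on Autonomous Agents and Multiagent Systems*.
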